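# Complex Queries in the Worker-Task Specialization Model: Fundamental Limits and the Role of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-type specialization model of crowdsourcing has been studied with repetition queries, which ask one worker for one label. We determine how much can be saved when a query may be any yes/no function of a worker's noisy opinions on all tasks. Task types are hidden, while worker types and reliabilities are known and workers of each type are unlimited. For non-adaptive schemes, the saving is at most a factor $2/(1-\Phi^*)$ if the repetition scheme is allowed twice the error. Here $\Phi^*<1$ is the largest mean squared bias of a worker type, and the constant $2$ cannot be lowered below $2\ln2$. When only the matched worker type is informative and $d$ is large, non-adaptive schemes need order $d\log(d/\alpha)$ queries per task for error $\alpha\le1/4$, whatever the queries. We find the leading constant for $\alpha=d^{-o(1)}$. For adaptive schemes the saving is unbounded. With $d$ task types, any number of worker types, reliabilities bounded away from one, and a fixed slack between fixed error targets, its largest value is $\Theta(\log d)$. Majority queries attain this order.

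## I. Introduction

In crowdsourced labeling, a requester buys noisy answers from many workers and combines them to recover the binary labels of a large set of tasks. The basic figure of merit is the number of queries per task needed to bring the fraction of wrong labels down to a target $\alpha$. In the $d$-type specialization model of Kim, Lee and Chung [1], which generalizes a model of Shah and Lee Yu [2], the reliability of a worker on a task depends on the types of both. In the basic case, only workers of the task's own type do better than a coin flip. The algorithms of [1], [2] then use $O(d\log(d/\alpha))$ queries per task.

These results concern *repetition queries*, each of which asks for a single label. A query about several tasks, such as an XOR, may carry more information but is answered less accurately. Whether such queries lower the budget in practice is left open in [1].

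We study this trade-off in a model where the loss of accuracy has an explicit source. Each worker holds a noisy opinion on each task, generated as in [1]. A query is any yes/no function of her opinions. She evaluates it exactly, and every query has unit cost. We obtain three results.

1. **Without adaptivity, the saving is bounded.** Any non-adaptive scheme can be replaced by repetition queries with at most twice the error and $2/(1-\Phi^*)$ times the cost. Here $\Phi^*<1$ is the largest diagonal entry of the collective quality correlation matrix of [1]. The bound is tight up to a factor $\ln2$.

2. **In the basic case, the saving can be computed exactly.** No non-adaptive choice of queries improves the order $d\log(d/\alpha)$, but complex queries do improve the constant. With perfect specialists and fixed $\alpha$, the optimal budget is asymptotic to $(1-2\alpha)\,d\ln d$, against $(1-2\alpha)\,d\log_2d$ for repetition queries.

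3. **With adaptivity, the saving can be of order $\log d$.** We construct models with $d$ task types, and many more worker types, in which adaptive majority queries beat every adaptive repetition scheme and every non-adaptive scheme by this factor. For fixed error targets with a fixed slack, and reliabilities bounded away from one, no larger order is possible.

### A. Related works

*1) Prior works on crowdsourcing systems:* Optimal budgets for repetition queries were studied in [4] for the Dawid-Skene model [3], and in [5] for tasks of varying difficulty. Task types are treated in [1], [2], [6].

Lahouti and Hassibi [7] allow arbitrary queries, but apply the noise to the *correct answer* of the query. Channel coding then gives vanishing error at a bounded budget. Kim and Chung [8] find the exact recovery threshold for random XOR queries with degree-dependent noise. Our noise acts on each task before the query is evaluated, in the spirit of the coin-flip model in their experiments. Neither work has hidden task types.

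*2) Other relevant problems:* Our non-adaptive problem is a CEO problem [9] with a hidden state. We use the standard tools for it: the Berger-Tung scheme [10], [11] and a reduction to one task by conditional mutual information [9], [12].

The idea of replacing a channel by an erasure channel is due to Samorodnitsky [13] and Polyanskiy and Wu [14]. Ben-David and Blais [15, Theorem 8] used it to show that cheap noisy reads of input bits do not help non-adaptive decision trees at constant error. Theorem 1 applies this idea to queries that span many tasks, at every error level and with a nearly optimal constant.

The converse in Theorem 2 uses a truncated second moment, as in sparse detection [16]. The matching scheme uses a rare symbol, as in capacity per unit cost [17].

Our adaptive example builds on an idea of Gavinsky, Lee, Santha and Sanyal [18] and of [15]: weak readings of many bits can serve as an address. Their constructions do not transfer directly, because here an informative worker reveals the label itself and can be located by sequential testing. We make that search expensive by hiding the strength of the informative workers, as in the biased coin problem with unknown parameters [19]. We then iterate the addressing along a tree to obtain a tight bound. A soft-covering argument in the style of [20] keeps the number of task types small.

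### B. Organization of the paper

Section II defines the model. Section III states the information-theoretic limits, and Section IV gives the schemes that attain them. Section V compares the results with earlier bounds, and Section VI concludes. The proofs are in Section VII, with two elementary lemmas proved in the appendix.

### C. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Information is measured in nats. For $x\in[-1,1]$, let
$$\psi(x):=(1+x)\ln(1+x)-x,\qquad \phi(x):=\frac{\psi(x)+\psi(-x)}2=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
Then $\phi(1)=\ln2$, $\phi(\theta x)\le\theta^2\phi(x)$ for $\theta\in[0,1]$, and $\psi(x)<\psi(-x)$ for $x>0$.

A channel from $\{\pm1\}$ to a finite set can be written as
$$P(u\mid y)=P_0(u)\,(1+y\Delta(u)),$$
where $P_0$ is the output law for a uniform input, $|\Delta|\le1$ and $\mathbb E_0\Delta=0$. If the input has mean $x$, the output has density $1+x\Delta$ with respect to $P_0$. Its divergence from $P_0$ is $\mathbb E_0\psi(x\Delta)$, and the posterior mean of the input is
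$$x+\frac{(1-x^2)\Delta}{1+x\Delta}.\tag{1}$$

## II. Model and problem formulation

### A. Observation model

**Definition 1 (Specialization model with private opinions).** A model consists of a distribution $\mu$ on the task types $[d]$, a finite set $\mathcal W$ of worker types, and a reliability matrix $\mathcal Q:[d]\times\mathcal W\to[1/2,1]$. We call $\theta_{tw}:=2\mathcal Q(t,w)-1$ the *bias*.

Task $i\in[m]$ has a uniform label $a_i\in\{\pm1\}$ and a hidden type $t_i\sim\mu$, all independent. Worker $j\in[n]$ has type $w_j$ and holds opinions $M_{ij}\in\{\pm1\}$. Given the labels and types, the opinions are independent with means $a_i\theta_{t_iw_j}$.

**Definition 2 (Queries and schemes).** A *query* names a worker $j$ and a function $f:\{\pm1\}^m\to\{\pm1\}$, and returns $f(M_{1j},\dots,M_{mj})$. It is a *repetition query* if it returns a single opinion.

A *scheme* knows the model and chooses $m$, $n$ and $w_1,\dots,w_n$. It draws a finite-valued random seed $\omega$, asks a bounded number of queries, and outputs $\hat a_1,\dots,\hat a_m$. It is *non-adaptive* if the seed determines all queries. In an *adaptive* scheme, the next query and the decision to stop may depend on earlier answers.

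The largest diagonal entry of the collective quality correlation matrix of [1] is
$$\Phi^*:=\max_{w\in\mathcal W}\sum_{t}\mu(t)\,\theta_{tw}^2 .$$
The *special model* has $\mathcal W=[d]$, uniform $\mu$, and $\theta_{tw}=\theta\,\mathbb 1(t=w)$ with $\theta\in(0,1]$. It is the $(p,q)$ model of [1] with $p=(1+\theta)/2$ and $q=1/2$.

### B. Performance metric

The *risk* of a scheme is $\frac1m\sum_i\mathbb P\{\hat a_i\ne a_i\}$. Its *cost* is the expected number of queries divided by $m$.

Let $N_{\rm all}(\alpha)$ be the infimum of the cost over non-adaptive schemes with risk at most $\alpha$. Let $N_{\rm rep}(\alpha)$ be the same infimum when only repetition queries are allowed. Define $N^{\rm ad}_{\rm all}(\alpha)$ and $N^{\rm ad}_{\rm rep}(\alpha)$ likewise for adaptive schemes.

**Remark 1 (Relation to the setting of [1]).** Multiplying the opinions on each task by a random sign shows that worst-case labels give the same four quantities. A scheme can also imitate a random pool of workers of unknown types, so our lower bounds apply to such pools.

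Algorithm 3 of [1] and the algorithm of [2] choose their assignment after a pilot on $o(m)$ tasks. Given the worker types, the pilot is independent of the other tasks and can be placed in the seed. These algorithms are therefore non-adaptive on the remaining tasks. We do not consider side information on task types.

## III. Information-theoretic limits on the sample complexity

The first result needs no assortativity assumption.

**Theorem 1 (Universal bound for non-adaptive schemes).**

(i) *For every model with $\Phi^*<1$ and every $\alpha\in(0,1/2)$,*
$$N_{\rm rep}\big(2\alpha(1-\alpha)\big)\le\frac{2}{1-\Phi^*}\,N_{\rm all}(\alpha).$$

(ii) *For every $\Phi_0\in(0,1)$ and $G<2\ln2/(1-\Phi_0)$, there is a model with $d=2$ and $\Phi^*\le\Phi_0$ in which $N_{\rm rep}(2\alpha)>G\,N_{\rm all}(\alpha)$ for all small $\alpha$.*

For the special model, the answer is governed by
$$J(\theta):=\sup_{0<x\le1}\frac{\psi(-\theta x)}{\phi(x)}.$$

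**Theorem 2 (Optimal budget in the special model).**

(i) *There are universal constants $c,C,d_0>0$ such that, for $d\ge d_0$, $\theta\in(0,1]$ and $\alpha\in(0,1/4]$,*
$$c\,\frac d{\theta^2}\ln\frac d\alpha\le N_{\rm all}(\alpha)\le N_{\rm rep}(\alpha)\le C\,\frac d{\theta^2}\ln\frac d\alpha .$$

(ii) *Fix $\theta\in(0,1]$, and let $d\to\infty$ with $\alpha\in(0,1/2)$ and $\ln(1/\alpha)=o(\ln d)$. Then*
$$N_{\rm all}(\alpha)=(1-2\alpha+o(1))\frac{d\log_2d}{J(\theta)},\qquad N_{\rm rep}(\alpha)=(1-2\alpha+o(1))\frac{d\ln d}{\phi(\theta)}.$$

**Remark 2 (Size of the saving).** For fixed $\alpha$, the ratio of the two budgets tends to $J(\theta)\ln2/\phi(\theta)$. Taking $x=1$ shows that this exceeds $1$ for every $\theta$. By Lemma 1 below, it equals $1/\ln2\approx1.44$ at $\theta=1$ and tends to $2\ln2\approx1.39$ as $\theta\to0$.

The next theorem limits what adaptivity and complex queries can achieve together.

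**Theorem 3 (Universal bound for adaptive schemes).** *Fix $0<\alpha<\beta<1/2$ and $\rho\in(0,1)$. There is $C=C(\alpha,\beta,\rho)$ such that every model with $d\ge2$ and all biases at most $1-\rho$ satisfies*
$$N^{\rm ad}_{\rm rep}(\beta)\le N_{\rm rep}(\beta)\le C\ln d\cdot N^{\rm ad}_{\rm all}(\alpha).$$

Theorem 4 will show that the factor $\ln d$ is necessary, even for $N^{\rm ad}_{\rm rep}$.

## IV. Algorithms and performance analysis

### A. A one-sided scheme for the special model

Consider one task with label $a$, type $t$ and opinions $Y=(Y_j)_j$. Pass the $Y_j$ through independent channels to get $U=(U_j)_j$, and suppose that some function of $U$ estimates $a$ with error less than $\alpha$.

The Berger-Tung theorem [10] (see [11] for the form with a hidden source) states that, over long blocks of independent tasks, separate encoders at the workers achieve average error at most $\alpha$ at any total rate above $I(Y;U)$. Each bit of an encoder's output is a query. Hence
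$$N_{\rm all}(\alpha)\ln2\le I(Y;U)\le\min\Big\{\sum_jI(Y_j;U_j),\ \ln(2d)+\sum_jI(Y_j;U_j\mid a,t)\Big\}.\tag{2}$$
The second inequality follows from $I(Y;U)=H(U)-\sum_jH(U_j\mid Y_j)$. It remains to choose a channel and a decision rule.

**Algorithm 1 (One-sided detection).**

**Input:** a channel with $D:=\mathbb E_0\psi(-\theta\Delta)>0$, an integer $d'\le d$, and $\zeta>0$.

1. For each $w\in[d']$, recruit $l=\lceil(1+2\zeta)\ln d/D\rceil$ workers of type $w$ and pass their opinions through the channel.
2. Compute $L_w=\prod_{j:w_j=w}(1-\theta\Delta(U_j))$ for each $w\in[d']$.

**Output:** $-1$ if some $L_w$ exceeds $d^{1+\zeta}$, and $+1$ otherwise.

With the identity channel, this is a repetition scheme that attains $N_{\rm rep}$ in Theorem 2(ii). To attain $N_{\rm all}$, we implement it through (2), with a channel that emits a rare signal with probability $\epsilon(1+xY_j)$.

**Remark 3 (The role of asymmetry).** The model treats the two labels alike, but Algorithm 1 looks for evidence of only one of them. If $\Delta$ has a symmetric law, then $\mathbb E_0\psi(\pm\theta\Delta)\le\theta^2\mathbb E_0\phi(\Delta)$. For such channels our converse holds with the smaller constant $\theta^2$ in place of $J(\theta)$. At $\theta=1$ they give no first-order saving.

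### B. An adaptive scheme with majority queries

**Definition 3 (The tree model).** For an integer $K\ge1$, let
$$h=7K,\quad\gamma=4^{-h},\quad k=\gamma^{-6},\quad\gamma_\ell=2^\ell\gamma,\quad\sigma_\kappa=8^{-\kappa},\quad\pi_{\kappa\ell}=\gamma_\ell/\sigma_\kappa^2,$$
where $0\le\ell\le h$ and $\kappa\in[K]$. Note that $\gamma\le\pi_{\kappa\ell}\le2^{-K}$.

1. A *group* of level $\ell$ is a sequence $g$ of $\ell$ vectors in $\{\pm1\}^k$. The worker types are the pairs $w=(g,u)$ with $u\in[k]$.
2. A random *profile* $\tau=(\kappa,\xi)$ has $\kappa$ uniform on $[K]$. Given $\kappa$, the variables $\xi_w\sim\mathrm{Bern}(\pi_w)$ are independent, where $\pi_w:=\pi_{\kappa\ell}$ for $w$ of level $\ell$.
3. The root, which is the empty sequence, is *active*. For $g$ of level $\ell<h$, the child $(g,v)$ is active if and only if $g$ is active and $|T_g(v)|\ge2$, where
$$T_g(v):=\frac{\sum_{u}v_u(\xi_{(g,u)}-\pi_{\kappa\ell})}{\sqrt{k\pi_{\kappa\ell}(1-\pi_{\kappa\ell})}}.$$
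4. A worker type is active if its group is. The bias of $w$ on $\tau$ is $\sigma_\kappa\xi_w$ if $w$ is active, and $0$ otherwise.

The model is obtained by drawing $d$ independent profiles $\tau_1,\dots,\tau_d$ and using them as equiprobable task types.

Informally, a repetition scheme has to find an informative worker type, and it must search separately at each of the $K$ strengths. Majority queries instead give a weak reading of all $k$ types in a group. That reading correlates with $\xi$ at every strength, so it points to an active child. The child has twice the mean squared bias, which makes the costs of successive levels summable.

**Algorithm 2 (Descent by majority queries).**

**Input:** the target $\alpha$. Let $\lambda_\ell=512(\ell+1)^2/\alpha$, and let $b_\ell$ be the largest odd integer not exceeding $k\gamma_\ell/\lambda_\ell$.

1. Recruit one worker of each type, and place all tasks at the root.
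2. For $\ell=0,\dots,h-1$ and each group $g$ of level $\ell$:
   - Split the tasks at $g$ into batches of size $b_\ell$. Complete the last batch with dummy tasks whose opinions are $+1$.
   - For each batch and each $u\in[k]$, draw fresh uniform signs $s_i$. Ask the worker $j$ of type $(g,u)$ for the majority of $s_iM_{ij}$ over the batch.
   - For each task $i$, let $v_u$ be $s_i$ times this answer. Move the task to $(g,v)$.
3. For each task, ask $\lceil8/(\alpha\gamma)\rceil$ distinct workers of its final group for their opinions.

**Output:** the majority of these last opinions.

**Theorem 4 (Logarithmic saving).** *Fix $\alpha,\beta\in(0,1/2)$. There is $c=c(\alpha,\beta)>0$ such that, for all large $d$, some model with $d$ equiprobable task types, at most $2^d$ worker types and all biases at most $1/8$ has the following property. Algorithm 2 achieves risk at most $\alpha$ at a cost $N$ for which*
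$$\min\{N^{\rm ad}_{\rm rep}(\beta),\,N_{\rm all}(\beta)\}\ge c\ln d\cdot N\ge c\ln d\cdot N^{\rm ad}_{\rm all}(\alpha).$$

## V. Comparison with the existing results

In the special model with fixed $\theta<1$, the converse of [1] gives the order $\min\{d\log(1/\alpha),\log^2(1/\alpha)\}$. The oracle argument of [4] gives $d\log(1/\alpha)$. Both concern repetition queries, and both reveal the task type to the decoder, so neither produces a term $d\log d$. Theorem 2 shows that the order $d\log(d/\alpha)$ in [1], [2] is optimal for non-adaptive schemes with any queries.

In [7], coding removes the growth of the budget as $\alpha\to0$. Theorem 1 shows that no comparable non-adaptive gain exists when errors arise in the worker's opinions and $\Phi^*$ is bounded away from one. It also turns any lower bound on $N_{\rm rep}$ into a lower bound for XOR, pairwise comparison and all other yes/no queries.

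Finally, fix $0<\alpha<\beta<1/2$ and $0<\rho\le7/8$. Consider all models with $d$ task types and biases at most $1-\rho$ in which risk $\alpha$ is attainable. Theorems 3 and 4 give
$$\sup\frac{N^{\rm ad}_{\rm rep}(\beta)}{N^{\rm ad}_{\rm all}(\alpha)}=\Theta(\log d).$$

## VI. Conclusion

When workers answer from their own noisy opinions, complex queries save a bounded factor without adaptivity, and can save a factor of order $\log d$ with it. These statements concern a model that charges nothing for the effort of evaluating a long query.

Two gaps remain. The best constant in Theorem 1 lies between $2\ln2$ and $2$. Also, the tree model has far more worker types than task types. If both numbers must be at most $d$, our results place the largest adaptive saving only between the orders $\log\log d$ and $\log d$.

## VII. Proofs of theoretical results

### A. Preliminary lemmas

The first lemma is proved in the appendix.

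**Lemma 1.** *For $|x|\le1$, we have $1-\sqrt{1-x^2}\le\phi(x)/\ln2$. Moreover, $\theta^2<J(\theta)\le\theta^2(1+\theta)$ and $J(1)=1/\ln2$.*

Consider a scheme of cost $N$ and risk at most $\alpha<1/2$, with answer string $\Pi$. Choose $i^*$ uniformly from $[m]$ and set
$$(a,t)=(a_{i^*},t_{i^*}),\qquad Y_j=M_{i^*j},\qquad V=\big(i^*,\omega,(a_i,t_i)_{i\ne i^*}\big).$$
Then $V$ is independent of $(a,t,Y)$, and $a$ can be estimated from $(V,\Pi)$ with error at most $\alpha$.

**Lemma 2 (Reduction to one task).** *We have*
$$I(Y;\Pi\mid a,t,V)\le N\ln2,\qquad \phi(1-2\alpha)\le N\ln 2.\tag{3}$$
*If the scheme is non-adaptive, then given $V$ the answers $U_j$ of the workers are outputs of independent channels with inputs $Y_j$. The functions $\Delta_j$ of these channels satisfy*
$$(1-\Phi^*)\,\mathbb E_V\sum_j\mathbb E_0\phi(\Delta_j)\le N\ln2.\tag{4}$$

*Proof.* For a fixed seed, the possible answer strings are prefix-free. Hence $H(\Pi\mid\omega)\le mN\ln2$. Given $\omega$ and $S=(a_i,t_i)_i$, the rows $M_{i*}$ of $M$ are independent, so
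$$\sum_iI(M_{i*};\Pi\mid\omega,S)\le I(M;\Pi\mid\omega,S)\le mN\ln2.$$
This is the first bound in (3). The second follows from Fano's inequality, which gives $I(a_1,\dots,a_m;\Pi\mid\omega)\ge m\phi(1-2\alpha)$.

Given $V$, the opinions on the other tasks are independent across workers and independent of $(a,t,Y)$. In a non-adaptive scheme they act as the internal randomness of the channels. Thus $I(Y;\Pi\mid a,t,V)=\sum_jI(Y_j;U_j\mid a,t,V)$.

A channel with input mean $x$ has mutual information
$$\mathbb E_0\Big[\tfrac{1+x}2\psi(\Delta)+\tfrac{1-x}2\psi(-\Delta)-\psi(x\Delta)\Big].$$
Averaging over $x=\pm\theta_{tw_j}$ gives $\mathbb E_0[\phi(\Delta_j)-\phi(\theta_{tw_j}\Delta_j)]\ge(1-\theta_{tw_j}^2)\,\mathbb E_0\phi(\Delta_j)$. Averaging over $t$ and $V$ proves (4). ∎

Let $B(\theta):=(\sqrt{1+\theta}+\sqrt{1-\theta})/2$. Since $B(\theta)^2=(1+\sqrt{1-\theta^2})/2$,
$$e^{-\theta^2/2}\le B(\theta)\le1-\theta^2/8.\tag{5}$$

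**Lemma 3 (A repetition scheme).** *For any numbers $n_w\ge0$ and $\epsilon\in(0,1)$, there is a non-adaptive repetition scheme of cost $\sum_wn_w$ whose error is at most $1/2$ on every task type. Its error is at most $2\epsilon$ on every type $t$ with $\sum_wn_w\theta_{tw}^2\ge8\ln(d/\epsilon^2)$.*

*Proof.* Recruit $\lceil n_w\rceil$ workers of type $w$, and ask each independently with probability $n_w/\lceil n_w\rceil$. Let $L_t^\pm=\prod_j(1\pm\theta_{tw_j}Y_j)$, the product being over the workers asked. Output the sign of $\sum_tL_t^+-\sum_tL_t^-$, breaking ties at random. This statistic is odd and nondecreasing in $Y$. Since all biases are nonnegative, the error is at most $1/2$.

By symmetry, suppose that the label is $+1$ and the type is $t$. Every $L^-_{t'}$ has mean at most $1$, so $\sum_{t'}L_{t'}^-<d/\epsilon$ except with probability $\epsilon$. By (5),
$$\mathbb E(L_t^+)^{-1/2}\le\exp\Big(-\tfrac18\sum_wn_w\theta_{tw}^2\Big)\le\epsilon^2/d .$$
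By Markov's inequality, $L_t^+>d/\epsilon$ except with probability $\epsilon$. ∎

### B. Proof of Theorem 1

*Part (i).* Apply Lemma 2 to a non-adaptive scheme of cost $N$ and risk at most $\alpha$. The estimate $(1-2\alpha)\hat a$ shows that the minimum mean squared error (MMSE) of $a$ given $(V,U)$ is at most $4\alpha(1-\alpha)$.

Fix $V$. One worker at a time, replace channel $j$ by the channel that reveals $Y_j$ with probability
$$\eta_j:=\min\{1,\ 2\,\mathbb E_0\phi(\Delta_j)/\ln2\}$$
and otherwise reveals nothing. We claim that no replacement increases the MMSE.

Condition on the outputs of all other workers, and let $x$ be the conditional mean of $Y_j$. If $|x|=1$, there is nothing to prove. Since $Y_j$ is binary, $\mathbb E[a\mid Y_j]=c_0+c_1Y_j$ for some $c_0,c_1$. Observing $U_j$ therefore lowers the MMSE by $c_1^2\operatorname{Var}(\mathbb E[Y_j\mid U_j])$.

For the new channel, this variance is $(1-x^2)\eta_j$. For the old channel it is at most $1-x^2$, and by (1) it equals
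$$(1-x^2)\,\mathbb E_0\frac{(1-x^2)\Delta_j^2}{1+x\Delta_j}.$$
With $y=1+x\Delta$, the arithmetic-geometric mean inequality and Lemma 1 give
$$\frac{(1-x^2)\Delta^2}{1+x\Delta}=2-y-\frac{1-\Delta^2}y\le2\big(1-\sqrt{1-\Delta^2}\big)\le\frac{2\phi(\Delta)}{\ln2}.$$
This proves the claim.

After all replacements we have a repetition scheme for one task, with $V$ included in its seed. By (4), its cost is $\mathbb E\sum_j\eta_j\le2N/(1-\Phi^*)$. If $\bar a$ is the posterior mean of $a$, its Bayes risk is
$$\tfrac12\mathbb E(1-|\bar a|)\le\tfrac12\mathbb E(1-\bar a^2)\le2\alpha(1-\alpha).$$

*Part (ii).* Take one worker type and $0<\epsilon<\sqrt{\Phi_0}$. Let the bias be $\sqrt{\Phi_0}$ on a task type of probability $1-\epsilon$, and $\epsilon$ on a task type of probability $\epsilon$. Then $\Phi^*=(1-\epsilon)\Phi_0+\epsilon^3\le\Phi_0$.

Pass $n$ opinions through binary symmetric channels with $\Delta=\pm\delta$. By Hoeffding's inequality, majority voting has error at most $e^{-n\delta^2\epsilon^2/2}$. Each worker has $I(Y_j;U_j\mid a,t)\le\phi(\delta)-\Phi^*\delta^2/2$. Using (2) and then letting $\delta\to0$,
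$$\limsup_{\alpha\to0}\frac{N_{\rm all}(\alpha)}{\ln(1/\alpha)}\le\frac{1-\Phi^*}{\epsilon^2\ln2}.$$

Now suppose that a repetition scheme collects $r$ opinions on a task. Add one, if necessary, to make their number even. Considering a tied vote on the second task type shows that the error is at least
$$\frac{\epsilon\,(1-\epsilon^2)^{(r+1)/2}}{2(r+2)}.$$
This is convex in $r$, so Jensen's inequality gives
$$\liminf_{\alpha\to0}\frac{N_{\rm rep}(2\alpha)}{\ln(1/\alpha)}\ge\frac{-2}{\ln(1-\epsilon^2)}.$$
As $\epsilon\to0$, the ratio of the two bounds tends to $2\ln2/(1-\Phi_0)$. ∎

### C. Proof of Theorem 2

*Lower bounds in (ii).* Apply Lemma 2 and fix $V$. Let $P_0$ be the law of $U$ for uniform opinions. For label $\pm1$ and task type $w$, the law $P_w^\pm$ of $U$ has density
$$L_w^\pm=\prod_{j:w_j=w}(1\pm\theta\Delta_j)$$
with respect to $P_0$. The Bayes risk is $\frac12\mathbb E_0\min\{\bar L^+,\bar L^-\}$, where $\bar L^\pm=\frac1d\sum_wL_w^\pm$.

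Let $D_w=\max_\pm D(P_w^\pm\|P_0)$, $\bar D=\frac1d\sum_wD_w$ and $R=d/\ln d$. Since $x\ln(1/x)\le1$, the positive part of $\ln L_w^\pm$ has mean at most $D_w+1$ under $P_w^\pm$. Therefore
$$\mathbb E_0\big[L_w^\pm\mathbb 1(L_w^\pm\le R)\big]=1-P_w^\pm\{L_w^\pm>R\}\ge1-\frac{D_w+1}{\ln R}.$$
Under $P_0$, these truncated variables are independent over $w$ and have second moments at most $R$. For each sign, their average thus has variance at most $1/\ln d$. It follows that
$$\mathbb E_0\min\{\bar L^+,\bar L^-\}\ge1-\frac{\bar D+1}{\ln R}-\frac2{\sqrt{\ln d}}.$$
Averaging over $V$ gives
$$\mathbb E\bar D\ge(1-2\alpha-o(1))\ln d,\tag{6}$$
where the $o(1)$ term depends only on $d$.

By the definition of $J$, we have $\psi(\pm\theta\Delta_j)\le J(\theta)\phi(\Delta_j)$. Since $\Phi^*\le1/d$, (4) yields $\mathbb E\bar D\le J(\theta)N\ln2/(d-1)$. In a repetition scheme, each opinion collected on task $i^*$ contributes $\phi(\theta)$, so $\mathbb E\bar D\le\phi(\theta)N/d$. Both lower bounds now follow from (6).

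*Upper bounds in (ii).* Fix the channel and $\zeta$ in Algorithm 1. If the label is $+1$, every $L_w$ has mean at most $1$, so the error is at most $d^{-\zeta}$.

If the label is $-1$ and $t\le d'$, then $\ln L_t$ is a sum of $l$ independent bounded variables with mean $D$. By Hoeffding's inequality, it exceeds $(1+\zeta)\ln d$ except with probability polynomially small in $d$. If $t>d'$, the output is independent of the label.

Hence the risk is at most $d^{-\zeta'}+(d-d')/(2d)$ for some $\zeta'>0$. Choose $d'=\lceil(1-2\alpha+4d^{-\zeta'})d\rceil$. This is at most $d$ for large $d$, because $\alpha=d^{-o(1)}$, and it makes the risk less than $\alpha$.

The identity channel has $D=\phi(\theta)$ and gives a repetition scheme of cost $d'l$. For the rare-signal channel, $\Delta=x$ with probability $\epsilon$ under $P_0$, and $\Delta=-\epsilon x/(1-\epsilon)$ otherwise. Thus
$$D=\epsilon\psi(-\theta x)+O(\epsilon^2),\qquad I(Y_j;U_j)=\mathbb E_0\phi(\Delta)=\epsilon\phi(x)+O(\epsilon^2).$$
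By (2), $N_{\rm all}(\alpha)\le d'l\,\mathbb E_0\phi(\Delta)/\ln2$. Let $d\to\infty$, then let $\zeta,\epsilon\to0$, and finally optimize over $x$.

*Part (i).* The upper bound is Lemma 3 with $\epsilon=\alpha/2$ and $n_w=8\theta^{-2}\ln(4d/\alpha^2)$. From (6) and $J(\theta)\le2\theta^2$, we get $N_{\rm all}(\alpha)\ge c'\theta^{-2}d\ln d$ for $d\ge d_0$, with $c'>0$ universal.

Next, suppose that a repetition scheme collects $r$ opinions on a task. Two worker types $w\ne w'$ together supply at most $2r/d$ of them. By (5), the squared Bhattacharyya coefficient of $P_w^+$ and $P_{w'}^-$ is at least $e^{-2\theta^2r/d}$. The error is therefore at least
$$\frac1{2d}\sum_u\min\{P_w^+(u),P_{w'}^-(u)\}\ge\frac1{4d}e^{-2\theta^2r/d}.$$
Jensen's inequality and Theorem 1(i) give
$$N_{\rm all}(\alpha)\ge\frac14N_{\rm rep}(2\alpha)\ge\frac d{8\theta^2}\ln\frac1{8d\alpha}.$$
Since $\ln\frac d\alpha=\ln\frac1{8d\alpha}+\ln(8d^2)$, the two lower bounds combine to prove (i). ∎

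### D. Proof of Theorem 3

Take an adaptive scheme of cost $N$ and risk at most $\alpha$, and let $\epsilon=(\beta-\alpha)/4$. We use the notation of Lemma 2, and write $P_0$ for the law obtained when $Y$ is uniform.

Given $V$, the event that the answers begin with a string $z$ is an intersection of events, one for each worker's opinions. These opinions are conditionally independent across workers. Hence
$$\mathbb P\{z\mid V,Y,a,t\}=P_0(z\mid V)\prod_j\big(1+Y_j\Delta_j(V,z)\big)\tag{7}$$
for some $\Delta_j\in[-1,1]$. Appending an answer of worker $j$ changes only $\Delta_j$.

Stop the scheme as soon as $\sum_j\Delta_j^2$ exceeds $T:=2N/(\rho^2\epsilon)$. Let $\Pi'$ be the resulting answer string, and evaluate all $\Delta_j$ at $\Pi'$. Then $\sum_j\Delta_j^2\le T+1$ always.

Put $x_j=a\theta_{tw_j}$. By (7), the posterior of $Y$ given $(a,t,V,\Pi')$ is a product law. By (1), its $j$-th mean differs from $x_j$ by at least $\rho|\Delta_j|$. Pinsker's inequality and (3) give
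$$\frac{\rho^2}2\,\mathbb E\sum_j\Delta_j^2\le I(Y;\Pi'\mid a,t,V)\le N\ln2.$$
So the threshold is exceeded with probability at most $\epsilon$. Consequently, $a$ can be estimated from $(V,\Pi')$ with error at most $\alpha+\epsilon$.

Define
$$n_w:=\mathbb E_0\sum_{j:w_j=w}\Delta_j^2,\qquad s_t:=\sum_wn_w\theta_{tw}^2,$$
where the expectation includes $V$. Then $\sum_wn_w\le T+1$. Under $P_0$, $\Delta_j$ is the posterior mean of $Y_j$, so $\mathbb E_0\Delta_j=0$.

Let $P_{a,t}$ be the law of $(V,\Pi')$ given the label and type. Using $-\ln(1+u)\le-u+u^2/(1+u)$,
$$D(P_0\|P_{a,t})=-\mathbb E_0\sum_j\ln(1+x_j\Delta_j)\le s_t/\rho.$$

Let $\mathcal B=\{t:s_t<\rho\epsilon^2\}$. For $t\in\mathcal B$, both $P_{+,t}$ and $P_{-,t}$ are within total variation distance $\epsilon$ of $P_0$. The error on such a type is at least $1/2-\epsilon$. Hence $\mu(\mathcal B)/2\le\alpha+2\epsilon$.

Apply Lemma 3 to the numbers $\lambda n_w$, where $\lambda=8\rho^{-1}\epsilon^{-2}\ln(d/\epsilon^2)$. The resulting scheme has risk at most $\mu(\mathcal B)/2+2\epsilon\le\beta$ and cost at most $\lambda(T+1)$. By the second bound in (3), this cost is at most $C\ln d\cdot N$. ∎

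### E. Proof of Theorem 4

Use the tree model with $K=\lfloor(\log_2d)/105\rfloor$, where $d$ is large. Then $\log_2|\mathcal W|\le2kh=14K2^{84K}\le d$.

Put $\beta'=2\beta(1-\beta)$, so that $\beta<\beta'<1/2$. We show that, for some draw of the profiles, Algorithm 2 has risk at most $\alpha$ and cost $O(1/\gamma)$, while $N^{\rm ad}_{\rm rep}(\beta')=\Omega(K/\gamma)$. The implied constants depend only on $\alpha$ and $\beta$. This suffices, because Theorem 1(i) gives $N_{\rm all}(\beta)\ge N^{\rm ad}_{\rm rep}(\beta')/3$.

**Step 1: Performance of Algorithm 2.** Fix a task $i$. Because of the random signs, its reading at level $\ell$ is $v_u=M_{ij}e_u$. Here the $e_u$ are independent of each other, of all labels, types and opinions, and of earlier levels. Their mean $\delta$ is the probability that $b_\ell-1$ uniform signs sum to zero, so $\delta\ge1/(2\sqrt{b_\ell})$. In particular, the error on task $i$ depends only on its own profile. We bound its average over a random profile.

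Condition on $a_i$, on $\kappa$, and on the task having reached an active group $g$ of level $\ell<h$. The variables $\xi_{(g,u)}$ have played no role so far. Hence the pairs $(\xi_{(g,u)},v_u)$ are i.i.d., with $\mathbb E[v_u\mid\xi_{(g,u)}]=a_i\delta\sigma_\kappa\xi_{(g,u)}$. It follows that $T_g(v)$ has variance at most $1$ and
$$|\mathbb ET_g(v)|=\delta\sqrt{k\gamma_\ell(1-\pi_{\kappa\ell})}\ge\sqrt{\lambda_\ell/8}\ge4.$$
By Chebyshev's inequality, the next group is inactive with probability at most $32/\lambda_\ell$. These probabilities sum to at most $\alpha/8$.

In an active group of level $h$, the variables $a_iM_{ij}$ are i.i.d. with mean $\gamma_h/\sigma_\kappa\ge\sqrt\gamma$. By Chebyshev's inequality again, the final vote fails with probability at most $\alpha/8$.

The average error is thus at most $\alpha/4$. With probability at least $3/4$, the sampled model has risk at most $\alpha$. As $m\to\infty$, the incomplete batches become negligible, and the cost tends to
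$$\sum_{\ell<h}\frac k{b_\ell}+\Big\lceil\frac8{\alpha\gamma}\Big\rceil\le\sum_{\ell\ge0}\frac{2\lambda_\ell}{2^\ell\gamma}+\Big\lceil\frac8{\alpha\gamma}\Big\rceil=O(1/\gamma).$$

**Step 2: Reduction of the lower bound.** Let $\eta=(1/2-\beta')/5$ and $r=\lfloor\eta^2K/(72\gamma)\rfloor$. A *strategy* deterministically and adaptively chooses $r$ worker types, and receives one fresh opinion on a single task from each. Its transcript is $z=(w_s,y_s)_{s\le r}$.

Take an adaptive repetition scheme of cost $N'$ and risk at most $\beta'$. Select a uniform task, simulate the others, drop repeated queries, and truncate or pad to $r$ queries on the selected task. Fixing the best value of all auxiliary randomness gives a strategy with error at most $\beta'+N'/r$. It is therefore enough to show that every strategy has error at least $1/2-4\eta$, since then $N'\ge\eta r$.

Let $P_0$ be the law of $z$ when the $y_s$ are uniform, and set
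$$L_\tau^\pm(z)=\prod_s(1\pm\theta_{\tau w_s}y_s),\qquad\bar L^\pm=\frac1d\sum_{t}L^\pm_{\tau_t}.$$
The Bayes error is $\frac12\mathbb E_0\min\{\bar L^+,\bar L^-\}$. We will prove that
$$\mathbb E_0(1-\bar L^+)_+\le4\eta\quad\text{for every strategy.}\tag{8}$$
Negating the answers maps strategies to strategies, so (8) then also holds for $\bar L^-$. Together, these give error at least $1/2-4\eta$.

**Step 3: One query makes progress at only two strengths.** Let
$$\Lambda_{w\kappa}=\prod_{s:w_s=w}(1+\sigma_\kappa y_s).$$
The following lemma is proved in the appendix.

**Lemma 4.** *For any finite sequence of signs $y_s$, at most two values of $\kappa$ satisfy $\prod_s(1+\sigma_\kappa y_s)\in[3/2,6]$.*

Define $f(x)=x$ on $[0,2]$, $f(x)=x-(x-2)^2/4$ on $[2,4]$, and $f(x)=3$ for $x\ge4$. Then $f(x)\le x$, $0\le f'\le1$, and $f'$ is continuous with $-1/2\le f''\le0$ almost everywhere. Put $X_{w\kappa}=f(\Lambda_{w\kappa})-1$, which is zero for unqueried $w$.

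Under $P_0$, a query to $w$ multiplies $\Lambda_{w\kappa}$ by $1\pm\sigma_\kappa$ with equal probabilities. Call the query *$\kappa$-critical* if $\Lambda_{w\kappa}\in[3/2,6]$ just before it.

The increment of $X_{w\kappa}$ is at most $6\sigma_\kappa$ in absolute value. Its conditional mean is zero for a non-critical query, because $f$ is affine on the relevant interval. For a critical query, the conditional mean lies in $[-9\sigma_\kappa^2,0]$, and $X_{w\kappa}\ge0$ before the query.

Let $r_w$ count the queries to $w$, and let $r_{w\kappa}$ count the $\kappa$-critical ones. Summing the increments of $X_{w\kappa}$ and of its square gives
$$0\le-\mathbb E_0X_{w\kappa}\le9\sigma_\kappa^2\,\mathbb E_0r_{w\kappa},\qquad\mathbb E_0X_{w\kappa}^2\le36\sigma_\kappa^2\,\mathbb E_0r_w.\tag{9}$$
By Lemma 4, $\sum_{w,\kappa}r_{w\kappa}\le2r$.

Now draw a profile $\tau=(\kappa,\xi)$ independently of $z\sim P_0$, and define
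$$Z=\prod_{w\text{ active}}(1+\pi_wX_{w\kappa}),\qquad W=\sum_{w\text{ active}}\pi_wX_{w\kappa}^2.$$
Given $\kappa$, a type of level $\ell$ is active with probability at most $4^{-\ell}$. This follows from Chebyshev's inequality applied to the $\ell$ independent tests on its path. Since $4^{-\ell}\pi_{\kappa\ell}\sigma_\kappa^2\le\gamma$, (9) gives $\mathbb EW\le36\gamma r$.

Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, we also get
$$-\mathbb E\ln Z\le\frac{9\gamma}K\cdot2r+2^{-K}\,\mathbb EW\le\frac{36\gamma r}K\le\frac{\eta^2}2.$$

For fixed $\tau$, the product of $1-\pi_w+\pi_w\Lambda_{w\kappa}$ over active $w$ is a $P_0$-martingale of mean $1$, and it dominates $Z$. Hence $\mathbb EZ\le1$. Since $x-1-\ln x\ge(1-x)_+^2/2$, we obtain $\mathbb E(1-Z)_+^2\le\eta^2$. Together with Markov's inequality for $W$, this gives
$$\mathbb E(1-Z)_+\le\eta,\qquad\mathbb P\{W>K\}\le\eta.\tag{10}$$

**Step 4: Separating the queried types from the activity pattern.** Fix any $z\in(\mathcal W\times\{\pm1\})^r$, and let $F$ be the set of types it queries. Call $\tau$ *stable* if the set of active types in $F$ stays the same under every change of $(\xi_w)_{w\in F}$. Stability depends only on $\kappa$ and $(\xi_w)_{w\notin F}$. For stable $\tau$, so do $Z$ and $W$.

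At most $rh$ tests $T_g(v)$ lie on the paths to $F$. Changing $(\xi_w)_{w\in F}$ moves the numerator of each by at most $r$. So a test can change its outcome only if its numerator takes one of at most $2(2r+1)$ values.

At least $k/2$ of the $v_u$ share a sign. By the standard bound on the largest binomial probability, each value of the numerator therefore has probability $O(1/\sqrt{k\gamma})$. Thus, uniformly in $z$,
$$\mathbb P_\tau\{\tau\text{ is not stable}\}=O\big(hr^2/\sqrt{k\gamma}\big)=O(K^3\sqrt\gamma)\le\eta\tag{11}$$
for large $K$.

Define
$$H_\tau(z)=\frac{\mathbb 1(\tau\text{ stable},\ W\le K)}{\max\{Z,1\}}\prod_{w\text{ active}}(1+\xi_wX_{w\kappa}).$$
Since $f(x)\le x$, we have $0\le H_\tau\le L_\tau^+$.

For stable $\tau$, average over $(\xi_w)_{w\in F}$. The product has mean $Z$ and second moment
$$\prod_{w\text{ active}}\big(1+2\pi_wX_{w\kappa}+\pi_wX_{w\kappa}^2\big)\le Z^2e^{4W},$$
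where we used $1+\pi_wX_{w\kappa}\ge1/2$. Consequently $\mathbb E_\tau H_\tau(z)\le1$ and $\mathbb E_\tau H_\tau(z)^2\le e^{4K}$ for every $z$. By (10) and (11), every strategy satisfies
$$\mathbb E_0\mathbb E_\tau H_\tau=\mathbb E\big[\mathbb 1(\tau\text{ stable},\ W\le K)\min\{Z,1\}\big]\ge1-3\eta.\tag{12}$$

**Step 5: Sampling $d$ profiles.** The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and a Chernoff bound give, for each $z$,
$$\mathbb P\Big\{\frac1d\sum_tH_{\tau_t}(z)<\mathbb E_\tau H_\tau(z)-\eta\Big\}\le\exp\Big(-\frac{d\eta^2}{2e^{4K}}\Big)\le\exp\big(-2^{99K}\eta^2/2\big).$$
The number of transcripts is $(2|\mathcal W|)^r\le\exp(21K^22^{98K})$. So, with probability tending to one,
$$\bar L^+(z)\ge\mathbb E_\tau H_\tau(z)-\eta\quad\text{for all }z.$$
On this event, (12) and $\mathbb E_\tau H_\tau\le1$ imply (8). For large $d$, this event and the event of Step 1 occur together with positive probability. ∎

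## Appendix: Deferred proofs of technical lemmas

### A. Proof of Lemma 1

We have $\phi''(x)=1/(1-x^2)$. Suppose that $g$ is continuous on $[0,1]$, that $g(0)=g'(0)=0$, and that $g''/\phi''$ is nondecreasing on $(0,1)$. Two applications of the monotone form of l'Hôpital's rule show that $g/\phi$ is nondecreasing. Hence $g\le g(1)\phi/\ln2$.

For $g(x)=1-\sqrt{1-x^2}$, the ratio $g''/\phi''$ is $(1-x^2)^{-1/2}$. For $g(x)=\psi(-x)$, it is $1+x$. In both cases $g(1)=1$. This proves the first claim and $J(1)=1/\ln2$.

For $g(x)=\psi(-\theta x)$, the ratio is $\theta^2(1-x^2)/(1-\theta x)\le\theta^2(1+\theta)$, which gives the upper bound on $J$. The expansion $\psi(-\theta x)/\phi(x)=\theta^2(1+\theta x/3+O(x^2))$ gives $J(\theta)>\theta^2$. ∎

### B. Proof of Lemma 4

Suppose that there are $n$ signs with sum $S$. The logarithm of the product at strength $\sigma$ is
$$F(\sigma)=S\operatorname{artanh}\sigma-\frac n2\ln\frac1{1-\sigma^2}.$$
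For $0<\sigma\le1/8$, both $\sigma^{-1}\operatorname{artanh}\sigma$ and $\sigma^{-2}\ln\frac1{1-\sigma^2}$ lie in $[1,16/15]$.

Let $\sigma'$ be the largest strength whose product lies in $[3/2,6]$, if there is one. Then $F(\sigma')>0$, so $S>0$ and $n\sigma'/2\le16S/15$. For every $\sigma\le\sigma'/8$, it follows that
$$0.85\,S\sigma\le F(\sigma)\le1.07\,S\sigma.$$
The values of $F$ at two distinct strengths below $\sigma'$ therefore differ by a factor of at least $8\cdot0.85/1.07>6$. Since $\ln6/\ln(3/2)<5$, at most one of them lies in $[\ln(3/2),\ln6]$. ∎
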